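# Kernel Machines With Convex Lipschitz Losses Are Stable at Fixed Cost, for Every Kernel and Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stability bounds justify cross-validation (CV) for kernel machines when the regularization parameter satisfies $n\lambda\to\infty$. In practice the support vector machine (SVM) is run with a fixed cost $C=1/(2n\lambda)$, and there neither uniform stability nor kernel stability gives a vanishing bound. We prove that at any fixed cost, every kernel machine with a convex Lipschitz loss is hypothesis stable: deleting one training example changes the loss at a new example by an amount that tends to zero in mean. The convergence is uniform over bounded kernels, losses, and distributions with a first-moment bound. It needs no smoothness, curvature, margin, dimension, or eigenvalue condition. Leave-one-out CV is therefore uniformly consistent in this regime for the SVM, support vector regression, and kernel quantile regression, when evaluated with the training loss or suitable Lipschitz losses. The theorem fails for general strongly convex regularizers, so it is a property of kernel methods specifically. The proof is by compactness and gives no rate.**

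***Index Terms*—Cross-validation (CV), hypothesis stability, kernel methods, model selection, quantile regression, support vector machine (SVM).**

## I. Introduction

Choosing a kernel requires an estimate of the generalization error of the trained machine, and the usual estimate is CV. Distribution-free guarantees for leave-one-out CV rest on stability. For Lipschitz losses, Bousquet and Elisseeff [2] bounded the uniform stability of kernel machines by a multiple of $1/(n\lambda)$.

Liu *et al.* [1] sought a stability theory suited to practical kernel selection, and introduced the kernel stability $\beta$ of the kernel matrix. Their experiments use $n\lambda\in\{0.1,1,10,100\}$, that is, a cost that does not depend on $n$. Their bounds for the SVM do not vanish. They increase with $\beta$, and taking all inputs equal in [1, Th. 7] shows that $\beta$ is of order $\sqrt n$. The bound of [2] is constant in this regime. This leaves a basic question unanswered: *is the SVM stable at the parameter values at which it is used?*

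We show that it is, together with every other kernel machine having a convex Lipschitz loss. The contributions are:

1) hypothesis stability at every fixed cost, uniformly over kernels, losses, and distributions (Theorem 1);
2) an example showing that strong convexity, the source of the classical bounds, does not imply this (Theorem 2);
3) uniform consistency of leave-one-out CV and of the model selection based on it (Theorem 3 and its corollaries).

### A. Related Work

*1) Variance of CV:* Rogers and Wagner [5] and Devroye and Wagner [6] proved distribution-free consistency of leave-one-out CV for local rules and potential function rules. General bounds in terms of stability appear in [2], [7], and [8], and minimax limits in [12]. Zhang [9] used leave-one-out analysis to bound the expected risk of kernel methods.

Fixed cost is also the scaling of proportional high-dimensional statistics. There, Rahnama Rad *et al.* [10] and, most recently, Zou *et al.* [11] obtained explicit rates for smooth losses when the covariance of the features or loss gradients has norm $O(1/n)$. That condition excludes a kernel whose integral operator has even one eigenvalue of constant order. Our result needs neither assumption, but is qualitative.

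*2) Stability:* The sharpest bounds from uniform stability [3], [4] still require $n\lambda\to\infty$. The result closest in spirit to ours is that of Caponnetto and Rakhlin [13], who proved stability of empirical risk minimization over a fixed Donsker class. At fixed cost the solutions can have norm of order $\sqrt n$, and the training error need not even approach the generalization error. Bagging gives stability without assumptions [14], but changes the algorithm.

Our proof borrows three ideas. Bounding the influence of one example by mutual information comes from [15] and [16]. Describing the effect of an example on itself by a Moreau envelope is familiar from high-dimensional M-estimation [17]. Cutting a spectrum where it carries little mass is the device of the spectral regularity lemma [18].

*3) Outlines:* Section II fixes notation, and Section III states the stability results. Sections IV and V apply them to CV and model selection. Section VI discusses their scope, and Section VII concludes. The proofs of the theorems are in the Appendices.

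## II. Preliminaries and Notations

Let $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, be drawn i.i.d. from $\mathbb P$, and let $S^i=S\setminus z_i$. Let $K$ be a measurable kernel with a separable reproducing kernel Hilbert space $\mathcal H$. We call $(K,\ell,\mathbb P)$ *admissible* if

1) $K(x,x)\le1$ for all $x$;
2) the loss $\ell$ is measurable, and each $\ell(\cdot,y)$ is nonnegative, convex, and 1-Lipschitz;
3) $\mathbb E\,\ell(0,y)\le1$.

The constants 1 are normalizations. The hinge, $\epsilon$-insensitive, pinball, Huber, and logistic losses all satisfy 2). The learning machine is
$$f_S=\arg\min_{f\in\mathcal H}\Big\{\tfrac12\|f\|^2+C\sum_{(x,y)\in S}\ell(f(x),y)\Big\}.\tag{1}$$
This is the algorithm of [1] with $C=1/(2n\lambda)$.

Let $v_y(t,t')$ be the total variation of $\ell(\cdot,y)$ on the interval between $t$ and $t'$. Thus
$$|\ell(t,y)-\ell(t',y)|\le v_y(t,t')\le|t-t'|.$$

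*Definition 1:* With $(x,y)\sim\mathbb P$ independent of $S$, let
$$\beta_n(C)=\sup_{(K,\ell,\mathbb P)\text{ admissible}}\mathbb E\,v_y\big(f_S(x),f_{S^1}(x)\big).$$

This quantity dominates the hypothesis stability $\mathbb E|\ell(f_S(x),y)-\ell(f_{S^1}(x),y)|$ of [2]. The classical argument gives $\beta_n(C)\le C$.

*Remark 1:* We keep $C$ fixed when an example is deleted. Keeping $\lambda$ fixed, as in [1], multiplies $C$ by $n/(n-1)$. By monotonicity of the subdifferential, this moves the solution by at most $\|f_{S^1}\|/(n-1)$, whose mean is $O(n^{-1/2})$. Theorem 1 therefore holds under either convention.

## III. Stability at Fixed Cost

### A. Main Theorem

**Theorem 1:** For every $C<\infty$,
$$\lim_{n\to\infty}\beta_n(C)=0.$$

For the SVM and support vector regression, this is hypothesis stability. For the pinball loss at level $\tau\in(0,1)$ we have $v_y(t,t')\ge\min(\tau,1-\tau)|t-t'|$, so the predictions themselves are stable.

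**Corollary 1:** For kernel quantile regression,
$$\mathbb E|f_S(x)-f_{S^1}(x)|\le\frac{\beta_n(C)}{\min(\tau,1-\tau)}\to0.$$

*Remark 2:* Rescaling the kernel shows that $\beta_n(C)$ is nondecreasing in $C$. A diagonal argument then gives a universal sequence $C_n\to\infty$ with $\beta_n(C_n)\to0$. Distribution-free stability thus persists for some $\lambda_n=o(1/n)$.

*Remark 3:* The test example must be new. Take the hinge loss, $C\le1$, and a nonatomic input distribution with nearly orthonormal features. Deleting $z_i$ changes the loss at $z_i$ by about $C$, and the training and generalization errors also differ by about $C$.

### B. Role of the Kernel

The bound $\beta_n(C)\le C$ holds with any 1-strongly convex regularizer in place of $\frac12\|f\|^2$. Theorem 1 does not.

**Theorem 2:** For each $n$ there are a distribution on a Euclidean unit ball and a 1-strongly convex $\Omega\ge0$ with the following property. For the linear classifier that minimizes $\Omega$ plus the sum of the hinge losses, with probability $1-O(1/n)$, deleting any training example changes the loss at a new example by $1/32$.

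### C. Outline of the Proof of Theorem 1

One example moves $f_S$ by at most $C$ in norm. A new example can notice this only through large eigenvalues of the kernel operator. We split the spectrum into three bands.

- The *top* band carries the response to a slowly growing batch of new examples. It holds too little information to reveal whether a particular example is in the batch.
- The *bottom* band acts as a private coordinate for each example, which only smooths its loss.
- The *middle* band lets an example shift its own prediction. It can be described with $O(n)$ bits, so whatever happens at a positive fraction of training examples also happens at a positive fraction of new ones.

Suppose that some new examples are unstable. Inserting them shifts their predictions and leaves them unstable. Other new examples then look like the shifted ones, and we insert those in turn. A swap inequality shows that the shifts cannot tend to zero. But each shift lowers a nonnegative loss by at least its square, which is a contradiction.

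## IV. Error Bounds of CV

Let $\psi(t,y)$ be an evaluation loss with
$$|\psi(t,y)-\psi(t',y)|\le A\,v_y(t,t').\tag{2}$$
For the SVM this covers every Lipschitz function of the margin $yt$ that is constant on $[1,\infty)$. For quantile regression it covers every Lipschitz loss. Put
$$R(f)=\mathbb E\,\psi(f(x),y),\qquad R_{\rm loo}=\frac1n\sum_{i=1}^n\psi(f_{S^i}(x_i),y_i).$$

**Theorem 3:** If $\psi$ takes values in $[0,1]$ and satisfies (2), then for every admissible triple
$$\big(\mathbb E(R_{\rm loo}-R(f_S))^2\big)^{1/2}\le e_n(A,C):=\frac1{2\sqrt n}+A\sqrt{C\beta_{n-1}(C)}+A\sqrt{C\beta_n(C)},$$
and $e_n(A,C)\to0$. If $\ell(0,y)\le1$ for all $y$, the same holds for the unbounded loss $\psi=\ell$, with $O(n^{-1/4})$ in place of the first term.

The misclassification loss does not satisfy (2), but it is controlled by an observable count.

**Corollary 2:** For the SVM and $t\in(0,1]$, let $N_t=\#\{i:|f_{S^i}(x_i)|<t\}$. The misclassification error $R^{01}$ and its leave-one-out estimate satisfy
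$$\mathbb E\Big(|R^{01}_{\rm loo}-R^{01}(f_S)|-\frac{N_t}n\Big)_+\le2e_n(1/t,C).$$

*Proof:* The misclassification loss lies between the ramps that fall from 1 to 0 on $[-t,0]$ and on $[0,t]$. Apply Theorem 3 to both. ∎

## V. Model Selection

**Corollary 3:** Consider $m$ admissible machines with costs at most $C$, and a common $\psi$ with values in $[0,1]$ that satisfies (2) for each of them. If $\hat\jmath$ minimizes the leave-one-out error, then
$$\mathbb E\Big[R(f_S^{(\hat\jmath)})-\min_jR(f_S^{(j)})\Big]\le2\sqrt m\,e_n(A,C).$$

*Proof:* The regret is at most twice the largest of the $m$ estimation errors. Bound the square of this maximum by the sum of the squares. ∎

Thus, on any fixed grid of bounded kernels and costs, leave-one-out CV asymptotically matches the best machine trained on the full sample, uniformly over distributions.

## VI. Discussion

### A. Stability

Theorem 1 gives no rate, and it does not determine how fast $C$ may grow. A penalized intercept is covered, by adding a constant to the kernel, but an unpenalized one is not. The squared loss is not Lipschitz and is outside the theorem. The difficulty treated here comes from losses with affine pieces, along which the objective can be almost flat.

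### B. Cross-Validation

Theorem 3 compares CV with the error of the machine actually trained. It concerns leave-one-out CV. With a fixed number of folds, the smaller training size causes a bias that can persist in this scaling [11].

## VII. Conclusion

The condition $n\lambda\to\infty$ is not needed for the stability of kernel machines with convex Lipschitz losses, or for the consistency of leave-one-out CV. Both hold at every fixed cost, for all bounded kernels at once. The fastest admissible growth of the cost is left open.

## Appendix A: Proof of Theorem 1

### A. Elementary Facts

We identify the example $(x,y)$ with the pair $z=(a,\ell)$, where $a=K(x,\cdot)$ and $\ell$ now denotes $C\ell(\cdot,y)$. Then $\|a\|\le1$ and $\mathbb E\ell(0)\le C$, and $\ell$ belongs to the set $\mathcal L$ of nonnegative convex $C$-Lipschitz functions on $\mathbb R$. Primes never denote derivatives. Implied constants may depend on $C$.

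Samples are multisets, and $+$ denotes their union. Put
$$\Phi_Z(f)=\tfrac12\|f\|^2+\sum_{z\in Z}\ell_z(\langle f,a_z\rangle),\qquad V(Z)=\min\Phi_Z.$$
The optimality condition is $f_Z=\sum_z\alpha_za_z$ with $-\alpha_z\in\partial\ell_z(\langle f_Z,a_z\rangle)$. We take the coefficient vector of least Euclidean norm, which treats the examples symmetrically.

For two samples $Z,\tilde Z$, set $d=f_Z-f_{\tilde Z}$ and give absent examples the coefficient zero. Then
$$\|d\|^2=\sum_z(\alpha_z-\tilde\alpha_z)\langle d,a_z\rangle.\tag{3}$$
By convexity, every common example contributes a nonpositive term. Hence
$$\|f_{Z+z}-f_Z\|\le|\alpha_z|\le C,\tag{4}$$
and, if the samples differ in $m$ examples,
$$\sum_{z\text{ common}}|\alpha_z-\tilde\alpha_z|\,|\langle d,a_z\rangle|\le C^2m^2.\tag{5}$$

Let $Z$ be i.i.d. Since $V(Z)\le\Phi_Z(0)$, we have $\mathbb E\|f_Z\|^2\le2C|Z|$, and the mean loss at a training example is at most $C$. By (4), the mean loss at a new example is at most $C+C^2$. Strong convexity gives
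$$\tfrac12\|f_{Z+U}-f_Z\|^2\le V(Z+U)-V(Z)\le\sum_{u\in U}\ell_u(\langle f_Z,a_u\rangle).\tag{6}$$
For an independent i.i.d. sample $U$, all terms of (6) therefore have mean $O(|U|)$.

Let $\Sigma=\mathbb E\,a\otimes a$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, so that $\sum_k\sigma_k\le1$. Let $E_k$ project onto the first $k$ eigenvectors. If $\mathcal G$ is a bounded subset of the range of a projection $E$, symmetrization and contraction [19, Ch. 4] give, for i.i.d. $a_i$,
$$\mathbb E\sup_{h\in\mathcal G}\frac1m\sum_{i=1}^m|\langle h,a_i\rangle|\le\sup_{h\in\mathcal G}\langle h,\Sigma h\rangle^{1/2}+2\sup_{h\in\mathcal G}\|h\|\sqrt{\frac{\operatorname{tr}\Sigma E}m}.\tag{7}$$

For $L\in\mathcal L$ and $\nu\in[0,1]$, the Moreau envelope
$$\bar L(s)=\min_{|r|\le C}\{L(s+r\nu)+r^2\nu/2\}$$
belongs to $\mathcal L$ and commutes with translations. Inserting the subgradient inequality for $L$ into this definition shows that
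$$-\alpha\in\partial L(s+\alpha\nu)\quad\Longrightarrow\quad-\alpha\in\partial\bar L(s).\tag{8}$$

Finally, suppose that real random variables satisfy $X\overset d=Y$ and $\tilde X\overset d=\tilde Y$, that $X-\tilde X$ is bounded, and that $|Y-\tilde Y|\le\eta$. Truncating all four at $\pm r$ and letting $r\to\infty$ gives
$$|\mathbb E(X-\tilde X)|\le\eta.\tag{9}$$

### B. Three Spectral Bands

Suppose that the theorem is false. Then, along a sequence $n\to\infty$, there are distributions $\mathbb P_n$ for which the expectation in Definition 1, at sample size $n+1$, stays bounded away from zero. We pass to subsequences freely and suppress the index $n$.

*First cut.* Choose $k_n\to\infty$ such that $\sum_{k_n\le k\le\ln\ln n}1/(k\ln k)\to\infty$. As $\sum_k\sigma_k\le1$, some $D$ in this range satisfies
$$\epsilon_n:=\max(\sigma_DD\ln D,\,1/D)\to0.$$
Put $M=\lceil\epsilon_n^{-1/2}D\ln D\rceil$ and $\Pi=E_D$. For large $n$,
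$$D\le M\le(\ln\ln n)^2,\qquad D\ln M=o(M),\qquad M\sigma_D\to0.\tag{10}$$

*Second cut.* We may assume that $\operatorname{tr}\Sigma E_{Tn}$ converges, for each integer $T$, to a limit $t_T$. These limits increase to some $t_\infty$. Choose integers $T_n\to\infty$ so slowly that $\operatorname{tr}\Sigma E_{T_nn}\to t_\infty$. Put $P=E_{T_nn}$ and $Q=\mathrm{Id}-P$. Then
$$\|\Sigma Q\|\le\frac1{T_nn},\qquad\lim_{T\to\infty}\lim_{n\to\infty}\operatorname{tr}\Sigma(P-E_{Tn})=0.\tag{11}$$
The three bands are the ranges of $\Pi$, $P-\Pi$, and $Q$.

Draw independently a sample $S$ of size $n-M$, examples $b$, $z=(a,\ell)$, $z'=(a',\ell')$, and a batch $U=(u_1,\dots,u_M)$. Write $\omega=(S,b,z,z')$. For $I\subseteq\{z,z'\}$ define the following samples $Z_I$ of size $n$:
$$\begin{aligned}Z_\emptyset&=S+U,&Z_z&=S+z+u_2+\dots+u_M,\\Z_{zz'}&=S+z+z'+u_3+\dots+u_M,\quad&Z_{z'}&=S+z'+u_2+\dots+u_M.\end{aligned}$$
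Let $f_I^0$ and $f_I^1$ be the solutions on $Z_I$ and $Z_I+b$, with optimal values $V_I^0$ and $V_I^1$. Let $\alpha_I^k$ be the coefficient of $z$ in $f_I^k$. Put
$$F_I=V_I^1-V_I^0,\qquad L_I(s)=\ell(\langle f_I^0,Pa\rangle+s),\qquad\Delta_I=\langle f_I^1-f_I^0,Pa\rangle.$$

Three further quantities depend only on $\omega$. They are the coefficient $\alpha$ of $z$ in $f_{S+z}$, and
$$\gamma=\langle f_{S+z}-f_S,(P-\Pi)a\rangle,\qquad\nu=\|Qa\|^2.$$
By (4), $|\gamma|\le|\alpha|\le C$ and $|\Delta_I|\le C$. Primed symbols are defined in the same way from $z'$. Bars denote envelopes with parameter $\nu$ or $\nu'$. Set
$$G_I^k=\bar L_I(k\Delta_I)-\bar L'_I(k\Delta_I'),\qquad k=0,1.$$

We write $X\approx Y$ if $X-Y\to0$ in probability, and $X\lesssim Y$ if $(X-Y)_+\approx0$.

**Lemma 1:** The following statements, and their primed versions, hold for all $I$ and $k$.

(i) $\langle f_I^k-f_S,(P-\Pi)a\rangle\approx\gamma\mathbf 1\{z\in I\}$ and $\langle f_I^1-f_I^0,Qa\rangle\approx0$.

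(ii) $\langle f_I^k,Qa\rangle\approx\alpha_I^k\nu$ and $\langle Qa,Qa'\rangle\approx0$.

(iii) $G_z^k\lesssim V_z^k-V_{z'}^k\lesssim G_{z'}^k$.

(iv) If $z\in I$, then $(\alpha_I^k-\alpha)\Delta_I\approx0$ and $(\alpha_I^k-\alpha)\Delta_I^*\approx0$. Here $\Delta_I^*$ is $\Delta_I$ computed from an independent copy $U^*$ of $U$.

*Proof:* (i) Let $E$ be $P-\Pi$ or $Q$. If $z\notin I$, then $h=f_I^k-f_S$ is independent of $a$. By (6) and (10), $\mathbb E\langle h,Ea\rangle^2=O(M\sigma_D)\to0$.

If $z\in I$, then $h=f_I^k-f_{S+z}$ is a symmetric function of the examples of $S+z$, and $\mathbb E\|h\|^2=O(M)$. Exchangeability and (7) give, for each fixed $r$,
$$\mathbb E|\langle h,Ea\rangle|\mathbf 1\{\|h\|\le r\sqrt M\}\le r\sqrt{M\sigma_D}+2r\sqrt{M/(n-M)}\to0.$$
So $\langle h,Ea\rangle\approx0$ in both cases, which proves (i).

(ii) Let $Z$ be an i.i.d. sample of size at most $n+1$ that is independent of $z$. By (11), $\mathbb E\langle f_Z,Qa\rangle^2=O(1/T_n)$. This settles the case $z\notin I$. Likewise $\mathbb E\langle Qa,Qa'\rangle^2\to0$.

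Let $q$ be the component of $Qa$ orthogonal to all $Qa_w$, $w\in Z$. Then $q$ is orthogonal to every $a_w$, and $\langle q,a\rangle=\|q\|^2$. By (11), $\mathbb E\|Qa-q\|^2=O(1/T_n)$. Moreover,
$$\langle f_{Z+z}-f_Z,q\rangle=\alpha_z\|q\|^2.$$
Together with (4), this settles the case $z\in I$.

(iii) Let $Z=S+u_2+\dots+u_M$, with $b$ added if $k=1$. Define $q$ and $q'$ from $a$ and $a'$ as above. Let $f=f_{z'}^k$, and let $c$ be its coefficient of $z'$. For $|r|\le C$, the vector $h=f-cq'+rq$ has the same losses on $Z$ as $f$. We have $\langle f,q'\rangle=c\|q'\|^2$ and $\langle f,q\rangle=c\langle Qa',q\rangle\approx0$. Hence, uniformly in $r$,
$$\|h\|^2\approx\|f\|^2-c^2\nu'+r^2\nu,\qquad\langle h,a\rangle\approx\langle f,Pa\rangle+r\nu.$$
It follows that
$$V_z^k\le\Phi_{Z+z}(h)\approx V_{z'}^k-\Big[\ell'(\langle f,a'\rangle)+\tfrac12c^2\nu'\Big]+\Big[\ell(\langle f,Pa\rangle+r\nu)+\tfrac12r^2\nu\Big].$$
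By (ii), the first bracket is at least $\bar\ell'(\langle f,Pa'\rangle)$, up to an error that tends to zero in probability. Minimizing over $r$ gives the upper bound. Exchanging $z$ and $z'$ gives the lower bound.

(iv) Consider the fits on $S+z$, on $Z_I$, on $Z_I+b$, and on the two corresponding samples built from $U^*$. For any two of them, (5) and the exchangeability of $S+z$ show that
$$|\text{change in the coefficient of }z|\cdot|\text{change in the prediction at }z|$$
has mean $O(M^2/n)$.

Fix $c>0$ and work on the event $|\Delta_I^*|\ge c$. By (i), outside an event of vanishing probability, the two starred predictions differ by at least $c/2$. Their coefficients therefore agree asymptotically. Every other prediction is at distance at least $c/4$ from one of these two, so all five coefficients agree asymptotically. The same argument applies on the event $|\Delta_I|\ge c$. ∎

### C. Profiles and Limit States

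Give $\mathcal L$ the metric $\sum_{j\ge1}2^{-j}\min(1,\sup_{|s|\le j}|L(s)-\tilde L(s)|)$. It is complete and separable, and the sets $\{L:L(0)\le r\}$ are compact. The envelope is continuous in $(L,\nu)$. Put
$$X_I=(F_I;\ \nu,L_I,\Delta_I;\ \nu',L_I',\Delta_I').$$

A *profile* is a probability law of such a vector $(F;\nu,L,\Delta;\nu',L',\Delta')$. Profiles carry the Prokhorov metric. Let $\Lambda$ be the conditional law of $X_\emptyset$ given $\omega$. Write $\Lambda[s,s']$ for its image when $L,L'$ are replaced by $L(\cdot+s),L'(\cdot+s')$.

**Lemma 2:** The distance between the conditional law of $X_I$ given $\omega$ and
$$\Lambda\big[\gamma\mathbf 1\{z\in I\},\ \gamma'\mathbf 1\{z'\in I\}\big]$$
tends to zero in probability. So does the distance between $\Lambda$ and the conditional law of $X_\emptyset$ given $(\omega,u_1,u_2)$.

*Proof:* Let $Y_I$ consist of $\min(F_I,M)$ and the $2D$ coordinates of $\Pi(f_I^0-f_S)$ and $\Pi(f_I^1-f_S)$, all rounded to multiples of $1/M$. By (4) and (10), it takes $e^{O(D\ln M)}=e^{o(M)}$ values.

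Given $(S,b)$, the variable $Y_\emptyset$ is a symmetric function of $U$. Mutual information is superadditive over independent blocks, so
$$\mathrm I(Y_\emptyset;u_1,u_2\mid S,b)\le\frac{o(M)}{\lfloor M/2\rfloor}\to0.$$
By Pinsker's inequality, conditioning on $u_1$, or on $(u_1,u_2)$, changes the law of $Y_\emptyset$ by $o(1)$ in mean total variation. The law of $Y_I$ given $\omega$ is exactly such a conditional law, evaluated at the examples in $I$.

By Lemma 1(i),
$$\langle f_I^k,Pa\rangle\approx\langle f_S,Pa\rangle+\langle\Pi(f_I^k-f_S),a\rangle+\gamma\mathbf 1\{z\in I\}.$$
The rounding error has norm $O(\sqrt D/M)$, and $F_I>M$ has probability $O(1/M)$. Hence, up to a vanishing error, $X_I$ is a function of $(\omega,Y_I)$ that does not depend on $I$, followed by the stated translation. Both assertions follow. ∎

The variables $F_\emptyset$, $L_\emptyset(0)$, and $L'_\emptyset(0)$ have bounded means. So $(\Lambda,\alpha,\gamma,\alpha',\gamma')$ is tight, and we may assume that it converges in law. Call the points in the support of the limit law *limit states*. Let $\mathcal K$ be the support of the limit law of $\Lambda$. The other four coordinates lie in a compact set, so every member of $\mathcal K$ is the profile of some limit state.

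Every neighborhood of a limit state has probability bounded away from zero for large $n$, whereas the errors in Lemmas 1 and 2 vanish in probability. Each limit state is therefore approached along a subsequence by deterministic values of $\omega$ for which both lemmas hold conditionally on $\omega$. We call this a *typical sequence*. Along it, $X_I$ converges in law to the translated profile of Lemma 2.

### D. Training Examples Have New Counterparts

**Lemma 3:** For every limit state, $\Lambda[\gamma,\gamma']\in\mathcal K$.

*Proof:* Let $B$ be an i.i.d. sample of size $m=n-M+2$, and let $W$ consist of $M-2$ further examples. Let $f^0,f^1$ be the solutions on $B+W$ and $B+W+b$. For any examples $w,w'$, form the vector $X$ from these two fits, with $w,w'$ in the roles of $z,z'$. Let $\Lambda_B(w,w')$ be its law over $W$. Lemma 2 gives two facts.

(a) If $w,w'$ are drawn uniformly from $B$, then $\Lambda_B(w,w')$ has the limit law of $\Lambda[\gamma,\gamma']$.

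(b) If $w,w'$ are new independent examples, then $\Lambda_B(w,w')$ has the limit law of $\Lambda$.

We construct substitutes for the examples in (a) that have nearly the same profile, and whose law has bounded relative entropy with respect to that in (b). Fix a small $\epsilon>0$.

*Step 1: A short description of $f_B$.* Outside an event of probability $O(\epsilon^2)$ we have $\|f_B\|\le\sqrt n/\epsilon$. By (11), we can fix an integer $T\ge\epsilon^{-4}$ with $\operatorname{tr}\Sigma(P-E_{Tn})\le\epsilon^4$ for large $n$.

On the range of $E_{Tn}$, the quadratic form $\langle h,\Sigma h\rangle+\|h\|^2/n$ has trace at most $1+T$. Sudakov's inequality [19, Ch. 3] bounds the logarithm of the $\epsilon$-covering number of a set by a constant times $\epsilon^{-2}$ times its squared Gaussian width. So the ball of radius $\sqrt n/\epsilon$ in this range has an $\epsilon$-net, for this form, of size at most $e^{\kappa n}$. Here $\kappa$ depends on $\epsilon$ and $T$ but not on $n$.

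Let $g$ be the net point nearest to $E_{Tn}f_B$. Outside the exceptional event, $r=Pf_B-g$ lies in $\mathcal G_1+\mathcal G_2$, where
$$\mathcal G_1=\{h:\langle h,\Sigma h\rangle+\|h\|^2/n\le\epsilon^2\}$$
and $\mathcal G_2$ is the ball of radius $\sqrt n/\epsilon$ in the range of $P-E_{Tn}$. For each of these sets, the right side of (7) is $O(\epsilon)$.

*Step 2: Types.* Given $g$, the *type* of an example $(a,\ell)$ records

- $\|Qa\|^2$, rounded to a multiple of $\epsilon$;
- the coordinates of $\Pi a$, rounded to multiples of $M^{-2}$;
- the values $\min\{\ell(\langle g,a\rangle+s),n^{2/3}\}$ for $s\in\epsilon\mathbb Z\cap[-M^2,M^2]$, rounded to multiples of $\epsilon$.

By (10) and the Lipschitz property, there are at most $n^{2/3+o(1)}$ types. Let $Y$ consist of $g$ and the number of examples of $B$ of each type. It is a symmetric function of $B$, and its entropy is at most $(\kappa+1)n$ for large $n$.

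Let $\pi_Y$ be the conditional expectation, given $Y$, of the empirical measure of $B$. It is the conditional law of any one example of $B$, and it gives each type its empirical frequency. Superadditivity of mutual information gives
$$\mathbb E\,\mathrm{KL}(\pi_Y\|\mathbb P_n)\le(\kappa+1)n/m.\tag{12}$$

*Step 3: Substitutes.* Draw $w=(a,\ell)$ uniformly from $B$. Then draw $\tilde w=(\tilde a,\tilde\ell)$ from $\pi_Y$ conditioned on the type of $w$. Given $(B,b,W)$, the law of $\tilde w$ is $\pi_Y$. For every deterministic $\mathcal G$, Jensen's inequality gives
$$\mathbb E\sup_{h\in\mathcal G}\int|\langle h,a\rangle|\,d\pi_Y\le\mathbb E\sup_{h\in\mathcal G}\frac1m\sum_{u\in B}|\langle h,a_u\rangle|.$$
Thus (7) controls $\tilde a$ as well as $a$. In particular, $|\langle r,a\rangle|$ and $|\langle r,\tilde a\rangle|$ are at most $\sqrt\epsilon$ with probability $1-O(\sqrt\epsilon)$.

Put $\theta^k=f^k-f_B$. As in Lemma 1(i), the same bound shows that $\langle\theta^k,(P-\Pi)a\rangle\approx0$ and $\langle\theta^k,(P-\Pi)\tilde a\rangle\approx0$. Also $\|\theta^k\|\le CM$, so equality of types gives $\langle\theta^k,\Pi(a-\tilde a)\rangle\to0$. Therefore
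$$\langle\theta^k,Pa\rangle\approx\langle\theta^k,P\tilde a\rangle.$$

Since $\|g\|\le\sqrt n/\epsilon$ and $\mathbb E\ell(0)\le C$, the cap $n^{2/3}$ is inactive for the common type with probability tending to one. In that case
$$\ell(\langle g,a\rangle+s)-\tilde\ell(\langle g,\tilde a\rangle+s)=O(\epsilon)\qquad(|s|\le M^2).$$
Now $\langle f^k,Pa\rangle=\langle g,a\rangle+\langle r,a\rangle+\langle\theta^k,Pa\rangle$, and the same identity holds for $\tilde a$. So for large $n$, the triples $(\nu,L,\Delta)$ of $w$ and $\tilde w$ are within $O(\sqrt\epsilon)$ of each other with probability $1-O(\sqrt\epsilon)$.

Repeat the construction independently to obtain $w'$ and $\tilde w'$. By Markov's inequality, $\Lambda_B(w,w')$ and $\Lambda_B(\tilde w,\tilde w')$ are within $O(\epsilon^{1/4})$ with probability $1-O(\epsilon^{1/4})$. The implied constants do not depend on $\epsilon$.

*Step 4: Change of measure.* Let $\Lambda^*=\Lambda[\gamma,\gamma']$ for a limit state, and let $\eta>0$. By (a) and continuity of translation, there is $p>0$ such that, for large $n$, $\Lambda_B(w,w')$ is within $\eta$ of $\Lambda^*$ with probability at least $2p$. For small enough $\epsilon$, $\Lambda_B(\tilde w,\tilde w')$ is then within $2\eta$ of $\Lambda^*$ with probability at least $p$.

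By (12), the law of $(B,b,\tilde w,\tilde w')$ has relative entropy at most $4(\kappa+1)$ with respect to the law in (b). By data processing, an event of probability at least $p$ under the former has probability at least
$$\exp\{-(4\kappa+4+\ln2)/p\}$$
under the latter. This bound does not depend on $n$. So the limit law of $\Lambda$ charges the closed $2\eta$-ball around $\Lambda^*$. As $\eta$ is arbitrary, $\Lambda^*\in\mathcal K$. ∎

### E. Moving Predictions Lie on Affine Pieces

**Lemma 4:** In a limit state with $\Lambda(\Delta\ne0)>0$,
$$-\alpha\in\partial L(\gamma+\alpha\nu)\cap\partial L(\gamma+\alpha\nu+\Delta)\qquad\Lambda\text{-almost surely},\tag{13}$$
and $\alpha\gamma\ge0$. The primed statement also holds.

*Proof:* Work along a typical sequence. The variable $\Delta_z^*$ is independent of $\alpha_z^k$ and converges in law to $\Delta$. So Lemma 1(iv) gives $\alpha_z^k\to\alpha$ in probability. We have $-\alpha_z^k\in\partial\ell(\langle f_z^k,a\rangle)$ and, by Lemma 1(ii),
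$$\langle f_z^k,a\rangle\approx\langle f_z^k,Pa\rangle+\alpha\nu.$$
Subgradient inequalities survive locally uniform limits, so Lemma 2 yields (13).

Next suppose that $\Lambda(\Delta'\ne0)>0$ as well. We claim that
$$\alpha\gamma+\alpha'\gamma'\ge0.\tag{14}$$
Put $d=f_z^0-f_{z'}^0$ and $h=\alpha a-\alpha'a'$. By (3), $\|d\|^2\lesssim\langle d,h\rangle$. By Lemma 1(ii), $\langle d,Qh\rangle\approx\|Qh\|^2$. Since $\|d\|^2\ge2\langle d,Qh\rangle-\|Qh\|^2$, we obtain $0\lesssim\langle d,Ph\rangle$. With the bounded variables $\xi=\langle d,Pa\rangle-\gamma$ and $\xi'=-\langle d,Pa'\rangle-\gamma'$, this reads
$$0\lesssim\alpha(\gamma+\xi)+\alpha'(\gamma'+\xi').$$

Pass to a joint limit in law. Then $L_z=L_{z'}(\cdot+\gamma+\xi)$, while $L_z$ and $L_{z'}(\cdot+\gamma)$ have the same law. By (13), $-\alpha$ is a subgradient of $L_{z'}$ at both $\gamma+\alpha\nu$ and $\gamma+\alpha\nu+\xi$. Hence
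$$L_z(\alpha\nu)-L_{z'}(\gamma+\alpha\nu)=-\alpha\xi.$$
The two terms on the left have the same law, so $\mathbb E\,\alpha\xi=0$ by (9). Likewise $\mathbb E\,\alpha'\xi'=0$, which proves (14).

Finally, suppose that some limit state has $\Lambda(\Delta\ne0)>0$ and $\alpha\gamma<0$. These are open conditions on $(\text{law of }\Delta,\alpha,\gamma)$, so they hold on a closed neighborhood $N$ of its value. For large $n$, this triple lies in $N$ with probability at least some $p>0$. Given $(S,b)$, the triples of $z$ and $z'$ are i.i.d., so both lie in $N$ with probability at least $p^2$. Some limit state therefore has both triples in $N$, contradicting (14). ∎

### F. Completion of the Proof

*Step 1: A pair whose losses move in opposite directions.* By assumption, the variation of $\ell$ between $\langle f_\emptyset^0,a\rangle$ and $\langle f_\emptyset^1,a\rangle$ has mean bounded away from zero. By Lemma 1(ii), the same holds for the variation of $L_\emptyset$ between $0$ and $\Delta_\emptyset$. This variation is the bounded continuous function
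$$L(0)+L(\Delta)-2\min_{0\le t\le1}L(t\Delta).$$
It vanishes almost surely in a limit state with $\Lambda(\Delta\ne0)=0$. It also vanishes in any other state with $\alpha=0$, because then $\gamma=0$ and (13) makes $0$ and $\Delta$ minimizers of $L$. So by Lemma 2, $\mathbb E|\alpha\Delta_{zz'}|$ stays bounded away from zero.

For $w\in Z=Z_{zz'}$, let $\phi(w)$ be the change of the loss at $w$ when $b$ is added. By convexity and Lemma 1(i) and (iv),
$$\phi(z)\approx-\alpha\Delta_{zz'},\qquad\phi(z')\approx-\alpha'\Delta'_{zz'}.$$
On the other hand,
$$\sum_{w\in Z}\phi(w)=\big[\Phi_Z(f_{Z+b})-V(Z)\big]-\tfrac12\big(\|f_{Z+b}\|^2-\|f_Z\|^2\big).$$
The bracket lies in $[0,F_{zz'}]$, so by (4) and (6) the sum has absolute mean $O(\sqrt n)$.

Let $A_+$ and $A_-$ be the averages over $Z$ of the positive and negative parts of $\phi$. They are bounded, $A_+\approx A_-$, and $\mathbb E(A_++A_-)$ stays bounded away from zero. The same is then true of
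$$\mathbb E\,\phi(z)_-\,\phi(z')_+=\frac n{n-1}\,\mathbb EA_-A_+.$$
Hence there is a limit state $(\Lambda_0,\alpha_0,\gamma_0,\alpha_0',\gamma_0')$ with
$$\Lambda_0\big(\alpha_0\Delta>0>\alpha_0'\Delta'\big)>0.\tag{15}$$

*Step 2: Iteration.* By Lemma 3, there are limit states $(\Lambda_j,\alpha_j,\gamma_j,\alpha_j',\gamma_j')$, $j\ge1$, with $\Lambda_{j+1}=\Lambda_j[\gamma_j,\gamma_j']$ for all $j\ge0$. Let $(F;\nu,L,\Delta;\nu',L',\Delta')$ have law $\Lambda_0$. Put $s_j=\gamma_0+\dots+\gamma_{j-1}$ and define $s_j'$ similarly, so that $\Lambda_j=\Lambda_0[s_j,s_j']$.

Lemma 4 applies to all these states. With (8), it shows that almost surely
$$-\alpha_j\in\partial\bar L(s_{j+1})\cap\partial\bar L(s_{j+1}+\Delta).\tag{16}$$
In particular, $\bar L$ is affine with slope $-\alpha_j$ between $s_{j+1}$ and $s_{j+1}+\Delta$. We draw three conclusions, each of which also holds for the primed quantities.

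First, all $\alpha_j$ have the strict sign of $\alpha_0$. Suppose that $\alpha_{j-1}>0\ge\alpha_j$. Since $\alpha_j\gamma_j\ge0$ and $|\gamma_j|\le|\alpha_j|$, we have $s_{j+1}\le s_j$. On $\{\Delta\ne0\}$, the slope of $\bar L$ is then nonnegative at $s_{j+1}+\Delta/2$ and negative at $s_j+\Delta/2$. This contradicts convexity. The other sign is symmetric.

Second, $\gamma_j\to0$. Indeed, (16) gives
$$\bar L(s_j)-\bar L(s_{j+1})\ge\alpha_j\gamma_j\ge\gamma_j^2,$$
and $\bar L\ge0$, so $\sum_j\gamma_j^2<\infty$.

Third, $\alpha_j$ is eventually constant. Fix $c>0$ with $\Lambda_0(|\Delta|>c)>0$. Once $|\gamma_j|<c$, the affine segments for $j-1$ and $j$ overlap in an interval with positive probability, so $\alpha_j=\alpha_{j-1}$.

Let $\alpha_\infty,\alpha_\infty'$ be the final values, and put $\delta=\alpha'_\infty\Delta'-\alpha_\infty\Delta$. Then $|\delta|\le2C^2$. By (15) and the preservation of signs, $\delta\ne0$ with positive probability. Therefore
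$$c_0:=\mathbb E\,\delta\,[\arctan(F+\delta)-\arctan F]>0.\tag{17}$$

*Step 3: The shifts cannot vanish.* Take $j$ so large that $\alpha_{j-1}=\alpha_j=\alpha_\infty$ and $\alpha'_{j-1}=\alpha'_j=\alpha'_\infty$. Along a typical sequence for the $j$th state, pass to a joint limit in law of $(X_z,X_{z'})$. Put
$$\delta_I=G_I^1-G_I^0,\qquad\zeta^k=G_{z'}^k-G_z^k.$$
By Lemma 2 and (16), both $(F_z,\delta_z)$ and $(F_{z'},\delta_{z'})$ have the law of $(F,\delta)$.

The variables $\zeta^k$ are bounded by (4) and nonnegative by Lemma 1(iii). The laws of $G_z^k$ and $G_{z'}^k$ are those of
$$\bar L(s_{j+1}+k\Delta)-\bar L'(s_j'+k\Delta')\quad\text{and}\quad\bar L(s_j+k\Delta)-\bar L'(s_{j+1}'+k\Delta').$$
Hence (9) gives $\mathbb E\zeta^k\le C(|\gamma_j|+|\gamma_j'|)$.

Subtracting the case $k=0$ of Lemma 1(iii) from the case $k=1$ gives the first of the following inequalities. The second follows from $\delta_z-\delta_{z'}=\zeta^0-\zeta^1$:
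$$|F_z-F_{z'}-\delta_{z'}|\le\zeta^0+\zeta^1,\qquad|\delta_z-\delta_{z'}|\le\zeta^0+\zeta^1.$$
Consequently,
$$\begin{aligned}0&=\mathbb E\,\delta_z\arctan F_z-\mathbb E\,\delta_{z'}\arctan F_{z'}\\&\ge c_0-(\pi/2+2C^2)\,\mathbb E(\zeta^0+\zeta^1)\\&\ge c_0-C(\pi+4C^2)(|\gamma_j|+|\gamma_j'|).\end{aligned}$$
Letting $j\to\infty$ contradicts (17). ∎

## Appendix B: Proof of Theorem 2

Dependence on parity is a classical way to defeat leave-one-out CV (see [7]). We build it into the regularizer.

Let $e_0,\dots,e_N$ be orthonormal, with $N=n^3$. All labels are $+1$, and the input is uniform on the vectors $a_i=(e_0+e_i)/2$, $1\le i\le N$. For $A\subseteq\{1,\dots,N\}$ put
$$f_A=\frac14\sum_{i\in A}e_i+\frac{(-1)^{|A|}}{32}e_0,\qquad v_A=\sum_{i\in A}a_i,$$
and define
$$\Omega(f)=\max_A\Big\{\langle v_A,f\rangle-\frac{|A|}{16}+\frac12\|f-f_A\|^2\Big\}.$$
This function is 1-strongly convex, and the term $A=\emptyset$ shows that it is nonnegative.

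If $|A\triangle B|=d\ge1$, then
$$\langle v_B-v_A,f_B\rangle-\frac{|B|-|A|}{16}\ge\frac d{16}-\frac d{64}\ge\frac d{32}+\frac1{512}\ge\frac12\|f_B-f_A\|^2.$$
So at $f_B$ the maximum is attained by $A=B$, and $v_B\in\partial\Omega(f_B)$. All margins of $f_B$ are below 1. Hence $f_B$ is the solution on the sample $\{a_i:i\in B\}$.

Its loss at $a_i$, for $i\notin B$, is $1-(-1)^{|B|}/64$. The $n$ training inputs and the test input are distinct with probability $1-O(1/n)$, and deleting an example changes the parity of $|B|$. ∎

## Appendix C: Proof of Theorem 3

We use the standard covariance argument of [8] and [11]. By (2) and (4), deleting one of $m$ training examples changes $\psi$ at a new example by at most $A^2C\beta_m(C)$ in mean square.

Let $\xi_i=\psi(f_{S^i}(x_i),y_i)-R(f_{S^i})$. For $i=1,2$, define $\tilde\xi_i$ in the same way from the fit that omits both $z_1$ and $z_2$. Both $\xi_i$ and $\tilde\xi_i$ have mean zero when $z_i$ is integrated out. Moreover, $\tilde\xi_1$ does not depend on $z_2$, and $\tilde\xi_2$ does not depend on $z_1$. Therefore
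$$\mathbb E\,\xi_1\xi_2=\mathbb E(\xi_1-\tilde\xi_1)(\xi_2-\tilde\xi_2)\le A^2C\beta_{n-1}(C).$$
It follows that
$$\mathbb E\Big(\frac1n\sum_i\xi_i\Big)^2\le\frac{\mathbb E\xi_1^2}n+A^2C\beta_{n-1}(C).$$
By Jensen's inequality,
$$\mathbb E\Big(\frac1n\sum_iR(f_{S^i})-R(f_S)\Big)^2\le A^2C\beta_n(C).$$

If $\psi$ takes values in $[0,1]$, then $\mathbb E\xi_1^2\le1/4$. If $\psi=\ell$ and $\ell(0,y)\le1$, the loss at a new example is at most $1+\sqrt{2Cn}$ and has mean at most $1+C$, so $\mathbb E\xi_1^2=O(\sqrt n)$. The triangle inequality and Theorem 1 complete the proof. ∎

## References

[1] Y. Liu, S. Liao, H. Zhang, W. Ren, and W. Wang, "Kernel stability for model selection in kernel-based algorithms," *IEEE Trans. Cybern.*, doi: 10.1109/TCYB.2019.2923824.

[2] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, pp. 499–526, 2002.

[3] V. Feldman and J. Vondrák, "High probability generalization bounds for uniformly stable algorithms with nearly optimal rate," in *Proc. COLT*, 2019.

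[4] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," in *Proc. COLT*, 2020.

[5] W. H. Rogers and T. J. Wagner, "A finite sample distribution-free performance bound for local discrimination rules," *Ann. Stat.*, vol. 6, pp. 506–514, 1978.

[6] L. Devroye and T. Wagner, "Distribution-free performance bounds for potential function rules," *IEEE Trans. Inf. Theory*, vol. 25, pp. 601–604, 1979.

[7] M. Kearns and D. Ron, "Algorithmic stability and sanity-check bounds for leave-one-out cross-validation," *Neural Comput.*, vol. 11, pp. 1427–1453, 1999.

[8] R. Kumar, D. Lokshtanov, S. Vassilvitskii, and A. Vattani, "Near-optimal bounds for cross-validation via loss stability," in *Proc. ICML*, 2013.

[9] T. Zhang, "Leave-one-out bounds for kernel methods," *Neural Comput.*, vol. 15, 2003.

[10] K. Rahnama Rad, W. Zhou, and A. Maleki, "Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions," arXiv:2003.01770, 2020.

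[11] H. Zou, K. Rahnama Rad, and A. Maleki, "A stability theory of cross-validation: Bias and variance in high dimensions," arXiv:2612.22189, 2026.

[12] I. Nachum, R. Urbanke, and T. Weinberger, "Minimax limits of k-fold cross-validation via majority," arXiv:2605.25859, 2026.

[13] A. Caponnetto and A. Rakhlin, "Stability properties of empirical risk minimization over Donsker classes," *J. Mach. Learn. Res.*, vol. 7, 2006.

[14] J. A. Soloff, R. F. Barber, and R. Willett, "Bagging provides assumption-free stability," *J. Mach. Learn. Res.*, vol. 25, 2024.

[15] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NIPS*, 2017.

[16] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[17] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Nat. Acad. Sci. USA*, vol. 110, 2013.

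[18] B. Szegedy, "Limits of kernel operators and the spectral regularity lemma," *Eur. J. Combin.*, vol. 32, 2011.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin, Germany: Springer, 1991.
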